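# A Short Proof of the Thresholding Bound for Online Active Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Riquelme, Johari and Zhang bound the error of least squares when only observations of large norm are labeled. Their proof imports a singular value theorem that rests on a covering argument and Bernstein's inequality. We give a self-contained proof of about one page. It tracks a single function of the information matrix, using the Sherman–Morrison formula and Markov's inequality. The constants are explicit, the conclusion is slightly stronger, and only four moments are needed. We also determine exactly how much symmetry the theorem requires.

## 1 Introduction

The subject of this paper is the main theorem of Riquelme, Johari and Zhang [9, Theorem 3.1] on *online active learning* of linear models. A learner sees $n$ covariate vectors in $\mathbf R^d$, one at a time, and can afford to label $k$ of them. The thresholding algorithm labels those whose norm is large after whitening.

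A one-dimensional example shows why this helps. The variance of a fitted slope is proportional to $1/\sum_i x_i^2$. If selection multiplies the mean of $x^2$ by $\phi$, the variance should fall by the same factor. The theorem confirms this in dimension $d$, with high probability, once $k$ is a large multiple of $d$. The difficulty is to show that the selected points are informative in every direction at once.

Our main contribution is a short proof that cites no random matrix theorem or concentration result (Section 3.4). We replace the smallest eigenvalue of a matrix $A$ by the lower estimate
$$F(A)=\max_{\ell<\lambda_{\min}(A)}\big\{\ell-k\operatorname{Tr}\big((A-\ell I)^{-1}\big)\big\}.$$
When an observation arrives, the old maximizer remains admissible. So $F$ never decreases, and the Sherman–Morrison formula shows that it gains almost $1$ on average. Nonnegative gains with bounded second moments have a Gaussian lower tail, and the theorem follows.

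The same argument gives absolute constants for Gaussian data (Corollary 3.2). It also lowers the relative error from order $\sqrt{d/k}$ to order $d/k+1/\sqrt k$ at fixed confidence (Theorem 3.3).

Several proofs of the underlying eigenvalue bound are known. The one behind [9] is Vershynin's [12, Theorem 5.39]. It needs a volume bound for a net of the sphere, a passage from the net to the sphere, subexponential estimates for centered squares, Bernstein's inequality, and a union bound. Oliveira [7] showed that four moments suffice, using an entropy variational formula, Gaussian smoothing, truncation and Bennett's inequality. Related bounds follow from Vapnik–Chervonenkis theory [3], and from a Gaussian comparison based on Stahl's theorem [11].

The closest proof is Yaskov's [14, Theorem 2.2], which follows the barrier method of [2, 10]; see [13] for a recent refinement with sharp leading constants. In that method a barrier below the spectrum is moved after each observation. The main work is to design the move and to verify that it neither crosses the spectrum nor increases the trace of the resolvent. In [14] this is Lemma 4.1, which relies on two further lemmas of [10]. Our proof has no such step. The moment and exponential estimates that remain are standard, and appear in [14, Lemmas 4.3 and 4.4].

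The function $F$ is also known. It is the dual form of the $\ell_{1/2}$-regularized eigenvalue of Allen-Zhu, Liao and Orecchia [1]. Summing our inequality (7) recovers a case of their Theorem 3.2, which they prove by mirror descent. Lau, Wang and Zhou [4], following Pesenti and Vladu [8], use this potential to avoid barrier shifts in deterministic sparsification. Lau and Zhou [5] combine the associated regret bound with martingale inequalities for randomized rounding. What we add is the direct route from the maximum over $\ell$ to the tail bound, which we have not seen elsewhere.

Section 2 fixes the setting, and Section 3 states and proves the theorem. Section 4 shows that the symmetry hypothesis cannot be weakened, and Section 5 concludes. The appendix proves the secondary results and is not needed for the main theorem.

## 2 Problem Definition

The covariates $X^1,\dots,X^n\in\mathbf R^d$ are i.i.d. from a known distribution $\mathbf D$ with mean zero and invertible covariance matrix $\Sigma$. Labeling $X$ reveals $Y=X^T\beta^*+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. The labeled covariates form the rows of $\mathbf X\in\mathbf R^{k\times d}$. The least squares estimate $\hat\beta$ satisfies
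$$\mathbf E\big[\|\hat\beta-\beta^*\|_\Sigma^2\mid \mathbf X\big]=\sigma^2\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big).$$
The task is to bound this trace, which we take to be $+\infty$ if $\mathbf X^T\mathbf X$ is singular.

As in [12], the *subgaussian norm* of a random vector $Z$ is
$$\sup_{\|u\|=1}\ \sup_{r\ge1}\ r^{-1/2}\,\|u^TZ\|_{L^r}.$$

## 3 Algorithm and Main Results

We recall the selection rule, state the theorem with two complements, and then give its complete proof.

Write $\Sigma=UDU^T$ with $U$ orthogonal and $D$ diagonal. The *whitened* observation $Z=D^{-1/2}U^TX$ has identity covariance. For $\mathbf Z=\mathbf XUD^{-1/2}$, cyclicity of the trace gives
$$\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)=\operatorname{Tr}\big((\mathbf Z^T\mathbf Z)^{-1}\big).\tag{1}$$

### 3.1 Thresholding Algorithm

Fix weights $\xi\in\mathbf R_+^d$, scaled so that $\sum_j\xi_j=d$, and put $\|Z\|_\xi^2=\sum_j\xi_jZ_j^2$. The rule of [9] selects an observation when $\|Z\|_\xi\ge\Gamma$, an event assumed to have positive probability. Let $\bar{\mathbf D}$ be the law of $Z$ conditioned on this event. It is subgaussian whenever $\mathbf D$ is.

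Put $H=\mathbf E_{\bar{\mathbf D}}ZZ^T$. The parameters $(\xi,\Gamma)$ are chosen so that, for some $\phi$,
$$H_{jj}=\phi\qquad\text{for all } j.\tag{2}$$
Conditioning a variable to exceed a threshold cannot lower its mean, so
$$d\phi=\mathbf E\big[\|Z\|_\xi^2\ \big|\ \|Z\|_\xi\ge\Gamma\big]\ge\max(d,\Gamma^2).\tag{3}$$

Two hypotheses of [9] need to be made precise.

*Symmetry.* In [9] symmetry is phrased in terms of marginal densities. Its only role is to make $H$ diagonal, and the proof there works with $H=\phi I$. We therefore take the hypothesis to be that $H$ is diagonal. This holds whenever the law of $Z$ is unchanged by flipping the sign of any one coordinate, since the flip preserves $\|Z\|_\xi$. Symmetry of the one-dimensional marginals alone is not enough. Section 4 shows that the theorem is false whenever $H$ is not diagonal, so our reading covers every distribution for which it is true.

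*Range of $\alpha$.* The restriction $\alpha<1$ below is implicit in [9], where the bound comes from squaring the lower estimate $(1-\alpha)\sqrt k$ for a singular value.

### 3.2 Main Theorem

**Theorem 3.1.** *Let $n>k>d$, and let $\mathbf D$ be subgaussian. Suppose that $(\xi,\Gamma)$ satisfies (2) and that $H$ is diagonal. Let the rows of $\mathbf X$ be $k$ independent observations conditioned on being selected. If $\alpha\in(0,1)$ and $t=\alpha\sqrt k-C\sqrt d>0$, then with probability at least $1-\exp(-ct^2)$,*
$$\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)\le\frac{d}{(1-\alpha)\,\phi k}.\tag{4}$$
*Here $C=\kappa+2$ and $c=1/(2\kappa)$, where $\kappa=16K^4$ and $K$ is the subgaussian norm of $\bar{\mathbf D}$.*

The statement in [9] has $(1-\alpha)^2$ in the denominator and failure probability $2\exp(-ct^2)$, so it follows at once.

Subgaussianity enters only through the inequality
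$$\mathbf E_{\bar{\mathbf D}}(u^TZ)^4\le\kappa\,(u^THu)^2\qquad\text{for all }u\in\mathbf R^d.\tag{5}$$
This holds with $\kappa=16K^4$: for a unit vector $u$ we have $\|u^TZ\|_{L^4}\le 2K$, while $u^THu=\phi\ge1$ by (3). The theorem is valid with any $\kappa$ satisfying (5), whether or not $\mathbf D$ is subgaussian.

For Gaussian data one can take $\kappa=3$ at every threshold (Appendix A). This gives an explicit form of [9, Corollary 3.2].

**Corollary 3.2.** *Let $\mathbf D=\mathcal N(0,\Sigma)$, $\xi_j=1$ for all $j$, and $\Gamma^2\ge d+2\log(n/k)$. If $\alpha\in(0,1)$ and $t=\alpha\sqrt k-5\sqrt d>0$, then with probability at least $1-\exp(-t^2/6)$,*
$$\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)\le\frac{d}{(1-\alpha)\left(1+\frac{2\log(n/k)}{d}\right)k}.$$

### 3.3 Dependence on the Dimension

Theorem 3.1 needs $\alpha$ to be at least of order $\sqrt{d/k}$. For Gaussian data without thresholding, however, the expected trace is $d/(k-d-1)$, whose relative excess over $d/k$ is only of order $d/k$. The loss comes from bounding every eigenvalue by the smallest one. Changing one parameter in the proof avoids it (Appendix B).

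**Theorem 3.3.** *Theorem 3.1 also holds with*
$$t=\alpha\sqrt k-\frac{2\kappa d}{(1-\alpha)\sqrt k},$$
*provided this number is positive.*

Mourtada [6, Theorem 3] obtains a correction of order $d/k$ in expectation, under a small-ball condition and a fourth moment condition.

### 3.4 Proof of Theorem 3.1

Let $Z^1,\dots,Z^k$ be the whitened selected observations. Put
$$W_i=H^{-1/2}Z^i,\qquad S_i=\sum_{j\le i}W_jW_j^T,\qquad S_0=0.$$
The $W_i$ are independent copies of a vector $W$ with $\mathbf EWW^T=I$. By (5), $\mathbf E(u^TW)^4\le\kappa$ for unit vectors $u$.

For a positive semidefinite $B$ with eigenvalues $\mu_j$ and orthonormal eigenvectors $u_j$, we have $W^TBW=\sum_j\mu_j(u_j^TW)^2$. Linearity and the triangle inequality give
$$\mathbf E\,W^TBW=\operatorname{Tr}B,\qquad \|W^TBW\|_{L^2}\le\sqrt\kappa\,\operatorname{Tr}B.\tag{6}$$

**The potential.** Fix $b>0$; we will take $b=k$. For a symmetric matrix $A$, define
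$$F(A)=\max_{\ell<\lambda_{\min}(A)}\big\{\ell-b\operatorname{Tr}\big((A-\ell I)^{-1}\big)\big\}.$$
The maximum is attained, because the expression tends to $-\infty$ at both ends of the interval. From the definition,
$$F(A)<\lambda_{\min}(A),\qquad F(0)=\max_{\ell<0}\,(\ell+bd/\ell)=-2\sqrt{bd}.$$

**One observation.** Fix $A$, let $\ell$ be a maximizer, and let $R=(A-\ell I)^{-1}$, which is positive definite. The derivative vanishes at $\ell$, so $b\operatorname{Tr}(R^2)=1$. By Cauchy–Schwarz, $\operatorname{Tr}R\le\varepsilon:=\sqrt{d/b}$.

The same $\ell$ is admissible for $A+WW^T$, and the Sherman–Morrison formula reads
$$(A+WW^T-\ell I)^{-1}=R-\frac{RWW^TR}{1+W^TRW}.$$
Taking traces, we obtain
$$F(A+WW^T)-F(A)\ \ge\ \Delta:=\frac{p}{1+q},\qquad p=b\,W^TR^2W,\quad q=W^TRW.\tag{7}$$

By (6) and Cauchy–Schwarz, $\mathbf Ep=1$, $\mathbf Ep^2\le\kappa$ and $\mathbf E\,pq\le\kappa\varepsilon$. Since $\Delta\ge p-pq$ and $0\le\Delta\le p$, it follows that
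$$\mathbf E\Delta\ge1-\kappa\varepsilon,\qquad \mathbf E\Delta^2\le\kappa.$$
For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence, for every $\theta>0$,
$$\mathbf E\,e^{-\theta[F(A+WW^T)-F(A)]}\le1-\theta(1-\kappa\varepsilon)+\frac{\kappa\theta^2}{2}\le e^{-\theta(1-\kappa\varepsilon)+\kappa\theta^2/2}.\tag{8}$$

**All observations.** The bound (8) does not depend on $A$, and $W_i$ is independent of the earlier observations. Applying (8) conditionally with $A=S_{k-1},\dots,S_0$ in turn gives
$$\mathbf E\,e^{-\theta[F(S_k)-F(0)]}\le e^{-\theta k(1-\kappa\varepsilon)+k\kappa\theta^2/2}.$$
Now use Markov's inequality with $\theta=t/(\kappa\sqrt k)$. For any $t>0$, with probability at least $1-e^{-t^2/(2\kappa)}$,
$$F(S_k)>k-\kappa k\sqrt{d/b}-2\sqrt{bd}-t\sqrt k.\tag{9}$$

For $b=k$ and $t=\alpha\sqrt k-(\kappa+2)\sqrt d$, the right side equals $(1-\alpha)k$. On this event $\lambda_{\min}(S_k)>(1-\alpha)k$. Since $\mathbf Z^T\mathbf Z=H^{1/2}S_kH^{1/2}$, identity (1) yields
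$$\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)=\operatorname{Tr}\big(H^{-1}S_k^{-1}\big)\le\frac{\operatorname{Tr}(H^{-1})}{(1-\alpha)k}.\tag{10}$$
As $H=\phi I$, this is (4). $\blacksquare$

## 4 Lower Bound

Symmetry was used only to evaluate $\operatorname{Tr}(H^{-1})$ and to express $\kappa$ through $K$. The bound (10) holds, with the same probability, for every invertible $H$ and every $\kappa$ satisfying (5). Its numerator can be replaced by $d/\phi$ only when $H$ is diagonal, as the next result shows.

**Theorem 4.1.** *Fix $\mathbf D$ and $(\xi,\Gamma)$ satisfying (2), and suppose that $H$ is not diagonal. Then there is an $\alpha\in(0,1)$ such that*
$$\mathbf P\left(\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)>\frac{d}{(1-\alpha)^2\,\phi k}\right)\longrightarrow1\qquad\text{as }k\to\infty.$$

For fixed $\alpha$, the statement in [9] would force this probability to tend to zero, whatever the constants $c,C>0$. The situation can arise even when all marginals are symmetric.

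**Corollary 4.2.** *There are a subgaussian $\mathbf D$ on $\mathbf R^2$, whose whitened coordinates have symmetric densities, and parameters $(\xi,\Gamma)$ satisfying (2), for which the conclusion of Theorem 4.1 holds.*

Both results are proved in Appendix C.

## 5 Conclusion

The thresholding guarantee of [9] follows from the rank-one inequality (7) and the first two moments of its right side. The proof uses independence only to apply (6) conditionally on the past. A natural next step is to treat the adaptive thresholds of [9], under which $H$ changes from one selection to the next.

## Appendix

### A Proof of Corollary 3.2

The law $\bar{\mathbf D}$ is rotation invariant. Thus $Z=\sqrt N\,V$, where $V$ is uniform on the unit sphere and $N$ is an independent $\chi^2_d$ variable conditioned on $N\ge\tau:=\Gamma^2$. Put $m=\mathbf EN$. Then $H=(m/d)I$, and (3) gives $m\ge\max(d,\tau)$. In particular,
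$$\phi=\frac md\ge1+\frac{2\log(n/k)}{d}.$$

It remains to check (5) with $\kappa=3$. On $[\tau,\infty)$ the density $f$ of $N$ is proportional to $x^{d/2-1}e^{-x/2}$, so $(x-d)f(x)=-2(xf(x))'$. Integration by parts gives $\mathbf E(N-\tau)(N-d)=2m$. Therefore
$$\operatorname{Var}N=2m-(m-\tau)(m-d)\le2m,$$
and so $\mathbf EN^2\le m^2(1+2/d)$. For a unit vector $u$ we have $\mathbf E(u^TV)^4=3/(d(d+2))$. Hence
$$\mathbf E(u^TZ)^4=\frac{3\,\mathbf EN^2}{d(d+2)}\le\frac{3m^2}{d^2}=3(u^THu)^2.$$
Theorem 3.1 now applies with $C=5$ and $c=1/6$. $\blacksquare$

### B Proof of Theorem 3.3

Choose $b$ so that $2\sqrt{bd}=(1-\alpha)k$. Then $\kappa k\sqrt{d/b}=2\kappa d/(1-\alpha)$, and the right side of (9) vanishes for the stated $t$. So $F(S_k)>0$ with probability at least $1-e^{-t^2/(2\kappa)}$.

On this event the maximizer satisfies $0<\ell<\lambda_{\min}(S_k)$. Let $h=d/\operatorname{Tr}(S_k^{-1})$, the harmonic mean of the eigenvalues of $S_k$, and note that $h>\ell$. The function $x\mapsto x/(1-\ell x)$ is convex on $[0,1/\ell)$. Jensen's inequality, applied to the reciprocals of the eigenvalues, gives
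$$\operatorname{Tr}\big((S_k-\ell I)^{-1}\big)\ge \frac{d}{h-\ell}.$$
Consequently
$$0<F(S_k)\le h-\left[(h-\ell)+\frac{bd}{h-\ell}\right]\le h-2\sqrt{bd}=h-(1-\alpha)k.$$
The trace in (4) equals $d/(\phi h)$, so (4) holds. $\blacksquare$

### C Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** If $H$ is singular, then $\mathbf Z^T\mathbf Z$ is almost surely singular and the trace is infinite. Otherwise, (1) and the law of large numbers give
$$k\operatorname{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)\longrightarrow\operatorname{Tr}(H^{-1})\qquad\text{almost surely}.$$
Since $H$ is not diagonal, its eigenvalues are not all equal. The inequality between their harmonic and arithmetic means is then strict, so $\operatorname{Tr}(H^{-1})>d^2/\operatorname{Tr}H=d/\phi$. Any $\alpha\in(0,1)$ with $d/((1-\alpha)^2\phi)<\operatorname{Tr}(H^{-1})$ has the required property. $\blacksquare$

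**Corollary 4.2.** Let $G$ be standard Gaussian, and let $V$ be independent of $G$ and uniform on $[-\sqrt3,\sqrt3]$. Put
$$Z=\tfrac1{\sqrt2}\,(G+V,\ G-V),\qquad X=(2Z_1,\ Z_2).$$
Then $X$ is subgaussian with $\Sigma=\operatorname{diag}(4,1)$. Its whitened version is $Z$, and both coordinates of $Z$ have symmetric densities.

Take $\xi=(1,1)$ and $\Gamma=3$, so that selection means $G^2+V^2\ge9$. The map $V\mapsto-V$ preserves the joint law and this event, and it swaps $Z_1$ and $Z_2$. Hence (2) holds. On the selection event $V^2\le3$ and $G^2\ge6$, so
$$Z_1Z_2=\frac{G^2-V^2}{2}\ge\frac32.$$
Thus $H_{12}\ge3/2$, and Theorem 4.1 applies. $\blacksquare$
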